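# Scale matrix estimation under quadratic loss for elliptical densities with finite fourth moments

Claude

*Autonomous unpublished manuscript*

**Abstract.** We estimate the scale matrix $\Sigma$ of a multivariate additive model under the loss $\operatorname{tr}(\hat\Sigma\Sigma^{-1}-I_p)^2$. Haddouche, Fourdrinier and Mezoued gave conditions for $a_0(S+G)$ to improve on the best multiple $a_0S$ of the sample covariance matrix, within a class of elliptical densities that excludes the Student laws. We prove an improvement theorem for every elliptical density with finite fourth moments, with $S$ singular or not. It contains theirs, with a better constant. When the Stein–Haff statistic of $G$ depends only on $S$ and does not increase along rays, the theorem gives a sufficient differential inequality that is free of the density. An example shows that the Gaussian conditions alone are not enough.

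For corrections $hSS^+$, where $h$ is a positive, non-decreasing and subhomogeneous function of the eigenvalues, we find a necessary and sufficient condition for improvement, common to all these densities. For concave $h$, we also prove improvement when the rows of the noise are independent normal scale mixtures, under an explicit bound involving the kurtosis, the dimensions and the design.

*AMS subject classifications:* 62H12, 62F10, 62C99.

*Keywords:* Elliptically symmetric distributions, Haff type estimators, Quadratic loss, Robust improvement, Singular sample covariance matrix.

## 1. Introduction

Consider an $n\times p$ observation

$$Y=M+\varepsilon, \tag{1}$$

where the columns of the unknown matrix $M$ lie in a known subspace of dimension $q$, with $0\le q<n$. Except in Section 3.2, the noise has density

$$\varepsilon\mapsto|\Sigma|^{-n/2}f\{\operatorname{tr}(\varepsilon\Sigma^{-1}\varepsilon^\top)\} \tag{2}$$

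and finite fourth moments. The positive definite matrix $\Sigma$ is to be estimated under the loss

$$L(\Sigma,\hat\Sigma)=\operatorname{tr}(\hat\Sigma\Sigma^{-1}-I_p)^2. \tag{3}$$

Let $S$ be the residual sum of squares matrix, which has $m=n-q$ degrees of freedom, and let $S^+$ be its Moore–Penrose inverse. The reference estimator is the best multiple $a_0S$. Without fourth moments, every positive multiple of $S$ has infinite risk.

For normal noise, Haff [8] improved on $a_0S$ when $S$ is invertible, and Konno [9] did so when it is singular. Chételat and Wells [2] treated singular normal models. For elliptical noise, Kubokawa and Srivastava [10] proved robust improvement under Stein's loss. Under (3), Li and Fang [12] found the best triangular equivariant estimator, and Fang and Li [4] did the same for independent elliptical observations.

The closest work is that of Haddouche, Fourdrinier and Mezoued [7], who consider general estimators $a_0(S+G)$ in both dimension regimes. Their main theorem assumes, in the spirit of Berger [1], that

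$$0<c\le F^*(t)/f(t)\le b<\infty,\qquad\text{where }F^*(t)=\tfrac12\int_t^\infty f(s)\,ds. \tag{4}$$

This rules out both polynomial tails and bounded support. Their improvement condition also carries a factor $c^2/b^2$, so that their range for Konno's estimator is empty unless $c^2/b^2>1/2$. In [6], the same authors avoid (4) by changing to a data-based loss.

Our objective is to dispense with (4) while keeping the loss (3). The risk difference involves two different expectations, which [7] compares by bounding a ratio of densities. We use an exact formula for their difference.

Section 2 contains the general theorem. Section 3 determines exactly which members of a large Haff type class improve on $a_0S$, and then turns to independent non-normal rows. Examples are given in Section 4, and the size of the improvement is evaluated in Section 5. The longer proofs are in the Appendix.

## 2. Improved estimators

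### 2.1. The canonical form of the model

Let $(Q_1\ Q_2)$ be an orthogonal matrix such that $Q_1$ spans the known subspace. Put $Z=Q_1^\top Y$, $\theta=Q_1^\top M$ and $U=Q_2^\top Y$, so that $S=U^\top U$. Throughout,

$$k=p\wedge m,\quad N=p\vee m,\quad r=N-k+1,\quad C=m+p+1,\quad \Theta=\Sigma^{-1},\quad \Pi=SS^+.$$

We use the classical representation $\varepsilon=\sqrt T\,\Omega\,\Sigma^{1/2}$, where $T=\operatorname{tr}(\varepsilon\Theta\varepsilon^\top)$ and $\Omega$ is uniform on the unit sphere and independent of $T$ (see [5]). Set

$$F^{**}(t)=\tfrac12\int_t^\infty F^*(s)\,ds,\qquad K^*=\frac{E[T]}{np},\qquad K^{**}=\frac{E[T^2]}{np(np+2)},\qquad \lambda=\frac{(K^*)^2}{K^{**}}.$$

By Fubini's theorem, $F^*/K^*$ and $F^{**}/K^{**}$ are generating functions. When they replace $f$ in (2), we denote expectations by $E^*$ and $E^{**}$, and the densities of $T$ by $\pi_1$ and $\pi_2$. Both densities are positive exactly on $I_f=\{t>0:F^*(t)>0\}$. Expectation under normal noise is denoted by $E^0$.

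The representation gives the following *homogeneity rule*. If a function of $\varepsilon$ is positively homogeneous of degree 2 (respectively 4), then its expectation is $K^*$ (respectively $K^{**}$) times its normal expectation. Thus $aS$ has risk $a^2K^{**}mpC-2aK^*mp+p$, and

$$a_0=\frac{K^*}{K^{**}C}. \tag{5}$$

The constant printed in [7] agrees with (5) under the normalization $K^*=1$. Our comparisons with [7] refer to the optimal constant (5).

A *correction* is a symmetric matrix function $G=G(Z,S)$ with $\Pi G=G$. The risk of $a_0(S+G)$ minus that of $a_0S$ is

$$\Delta(G)=a_0^2\,E[\operatorname{tr}\{\Theta(2S+G)\Theta G\}]-2a_0\,E[\operatorname{tr}(\Theta G)]. \tag{6}$$

We say that $a_0(S+G)$ *improves* on $a_0S$ if $\Delta(G)\le0$ for all $(\theta,\Sigma)$.

### 2.2. The main result

Two statistics $(A,B)$, functions of $(Z,S)$, form a *Stein–Haff pair* for $G$ if, for every $(\theta,\Sigma)$, the variables $A$, $B$ and $\operatorname{tr}(\Theta G)^2$ are $E^0$-integrable and

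$$E^0[\operatorname{tr}\{\Theta(2S+G)\Theta G\}]=E^0[A],\qquad E^0[\operatorname{tr}(\Theta G)]=E^0[B]. \tag{7}$$

This definition involves the normal model only. For $G$ regular enough for the Stein–Haff identity to be applied twice, [7, Section 2.3] provides the pair

$$
\begin{aligned}
B&=\operatorname{tr}\big[2\Pi\,\mathcal D_S\{G\}+(m-k-1)S^+G\big],\\
A&=\operatorname{tr}\big[2\Pi\,\mathcal D_S\{\Pi\,\Xi\}^\top+(m-k-1)S^+\Xi\big].
\end{aligned}
$$

Here $\Xi=4(S+G)\mathcal D_S\{G\}+2mG-(p-m+1)GS^+G$, and $\mathcal D_S$ has entries $\frac12(1+\delta_{ij})\,\partial/\partial S_{ij}$. In this notation, Theorem 2.1 of [7] asserts improvement under (4) when

$$B\ge0\qquad\text{and}\qquad A\le 2C\,(c^2/b^2)\,B. \tag{8}$$

Our proofs use only (7). The generating function enters through

$$\rho=\inf_{t\in I_f}\frac{\pi_1(t)}{\pi_2(t)},\qquad w(t)=\frac1{t\,\pi_2(t)}\int_0^t\{\pi_2(s)-\pi_1(s)\}\,ds\quad(t\in I_f).$$

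A real statistic $H(S)$ is *radially regular* if $s\mapsto H(sS)$ is locally absolutely continuous on $(0,\infty)$. We then write $\dot H(S)=\frac{d}{ds}H(sS)\big|_{s=1}$.

**Theorem 2.1.** *Consider any density (2) with finite fourth moments. Let $(A,B)$ be a Stein–Haff pair for $G(Z,S)$ and let $H(S)$ be radially regular. Assume that $E^{**}|A|$, $E^*|B|$, $E^*|H|$ and $E^{**}|H|$ are finite for all $(\theta,\Sigma)$. Then $a_0(S+G)$ improves on $a_0S$ if, almost everywhere,*

$$H\le B\qquad\text{and}\qquad A\le 2C\{H+\rho\,(B-H)+w(t)\dot H\}\quad\text{for all }t\in I_f. \tag{9}$$

The proof is in Appendix A.2. To apply the theorem we need information on $\rho$ and $w$. The next lemma, proved in Appendix A.1, shows in particular that $w$ has a universal upper bound.

**Lemma 2.1.**

1. *For every $f$, $w\le 2/(np+2)$, and this constant cannot be lowered.*
2. *For variance mixtures of normals, $w\le0$.*
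3. *For the Student density with $\eta>4$ degrees of freedom, $w\equiv-2/(\eta-4)$.*
4. *Under (4), $\rho\ge c/b$.*

Taking $H=0$ in Theorem 2.1 gives a sharper form of the theorem of [7].

**Corollary 2.1.** *Let $(A,B)$ be a Stein–Haff pair with $E^{**}|A|$ and $E^*|B|$ finite. Improvement holds if $B\ge0$ and $A\le2C\rho B$. In particular, under (4), the factor $c^2/b^2$ in (8) can be replaced by $c/b$.*

Under (4), each of $f$, $F^*$ and $F^{**}$ is bounded below by a positive multiple of $e^{-t/(2c)}$. The normal integrability required in (7) is therefore no additional restriction in the setting of [7].

Taking $H=B$ removes $\rho$ altogether.

**Corollary 2.2.** *Suppose that $B$ depends only on $S$, is radially regular, and satisfies with $A$ the integrability assumptions of Theorem 2.1 for $H=B$. Then $a_0(S+G)$ improves on $a_0S$ in each of the following cases.*

1. *The density is arbitrary with finite fourth moments, $\dot B\le0$, and $A\le2C\{B+2\dot B/(np+2)\}$.*
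2. *The density is a variance mixture of normals with finite fourth moments, $\dot B\le0$, and $A\le2CB$.*
3. *The density is Student with $\eta>4$, and $A\le2C\{B-2\dot B/(\eta-4)\}$.*

No sign condition on $B$ is needed here. Section 4.2 shows that the hypothesis $\dot B\le0$ cannot be deleted from the first two cases.

For homogeneous corrections, even (7) is unnecessary. If $G=G(S)$ satisfies $G(sS)=sG(S)$, the homogeneity rule applied to (6) shows that $\Delta(G)$ is $\lambda$ times its value under normal noise.

### 2.3. Two identities

Theorem 2.1 rests on the following lemmas, proved in Appendix A.2. The first is the elliptical Stein–Haff identity of [10] and [7], in a form that requires nothing of $G$ beyond (7).

**Lemma 2.2.** *Let $(A,B)$ be a Stein–Haff pair with $E^{**}|A|$ and $E^*|B|$ finite. Then $a_0(S+G)$ has finite risk and*

$$\Delta(G)=\lambda C^{-2}\{E^{**}[A]-2C\,E^*[B]\}.$$

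**Lemma 2.3.** *Let $H(S)$ be radially regular and integrable under $E^*$ and $E^{**}$. If the negative part of $w(T)\dot H$ is $E^{**}$-integrable, then*

$$E^*[H]-E^{**}[H]=E^{**}[w(T)\dot H].$$

In the Student case of Corollary 2.2, if $E^{**}|\dot B|<\infty$, the two lemmas give the exact formula

$$\Delta(G)=\lambda C^{-2}\,E^{**}\Big[A-2C\Big(B-\frac{2\dot B}{\eta-4}\Big)\Big],$$

whose integrand is free of the parameters.

## 3. Orthogonally invariant estimators

### 3.1. An exact improvement condition

Assume $k\ge2$, and let $l_1\ge\dots\ge l_k$ be the positive eigenvalues of $S$. Let $\mathcal H$ be the class of symmetric functions $h:(0,\infty)^k\to(0,\infty)$ which are non-decreasing in each variable and subhomogeneous, meaning that $h(sl)\le s\,h(l)$ for $s\ge1$. No differentiability is assumed. Write $h(S)=h(l_1,\dots,l_k)$ and

$$\tau=\tau(h)=\sup_l\frac{h(l)}{\min_i l_i}\in(0,\infty].$$

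**Theorem 3.1.** *Consider any density (2) with finite fourth moments, and let $k\ge2$ and $h\in\mathcal H$. The estimator $a_0\{S+h(S)SS^+\}$ improves on $a_0S$ if and only if*

$$\tau(h)\le\frac{2(k-1)}{|m-p|+3}. \tag{10}$$

*In that case its risk is strictly smaller at every $\Sigma$.*

The proof is in Appendix A.4. For normal noise, invertible $S$ and $h=t/\operatorname{tr}S^{-1}$, sufficiency goes back to Haff [8].

### 3.2. Independent observations

Under (2), the rows of the noise are dependent unless they are normal. We now replace (2) by the model

$$\varepsilon_i=\sqrt{v_i}\,x_i,\qquad x_i\sim\mathcal N_p(0,\Sigma),\qquad v_i>0,\quad E[v_i]=1,\quad E[v_i^2]=\kappa<\infty, \tag{11}$$

for the rows $\varepsilon_1,\dots,\varepsilon_n$. All the $x_i$ and $v_i$ are independent, and the $v_i$ need not have the same law.

Let $P=Q_2Q_2^\top$ and $\omega=m^{-1}\sum_iP_{ii}^2$. Since $0\le P_{ii}\le1$ and $\sum_iP_{ii}=m$, we have $0\le1-\omega\le q/n$. We show in Appendix A.4 that the best multiple of $S$ is now $a_1S$, where

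$$1/a_1=C+(\kappa-1)(p+2)\,\omega. \tag{12}$$

A positive symmetric concave function on $(0,\infty)^k$ automatically belongs to $\mathcal H$.

**Theorem 3.2.** *Under (1) and (11), let $k\ge2$ and let $h\in\mathcal H$ be concave. If*

$$\tau(h)\le\frac{2\{k-1-(\kappa-1)(p+2)(1-\omega)\}}{\kappa\,(|m-p|+3)}, \tag{13}$$

*then $a_1\{S+h(S)SS^+\}$ has strictly smaller risk than $a_1S$ at every $(M,\Sigma)$.*

*When $q=0$ and $p\ge m$, the bound is sharp for each $\kappa$. That is, if $\tau(h)$ is finite and violates (13), improvement fails for some distribution satisfying (11).*

The proof is in Appendix A.4. For a known mean, $\omega=1$, and (13) is the range (10) divided by $\kappa$. For an unknown mean, the range is non-empty whenever $(\kappa-1)(p+2)q/n<k-1$.

## 4. Examples

### 4.1. The Haff and Konno estimators

Let $u=1/\operatorname{tr}S^+$ and $h=u\,t(u)$, where $t$ is positive and non-increasing and $u\,t(u)$ is non-decreasing. Then $h\in\mathcal H$ and $\tau(h)=t(0+)$. Thus (10) settles improvement for all these Haff type estimators, including the example $t(u)=\alpha_1/(\alpha_2+u)$ of [7].

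A constant $t$ gives Konno's estimator. The sufficient range obtained in [7] under (4) is

$$0\le t\le\frac{2(r-2)\{Cc^2/b^2-N-2\}}{r(r+2)}.$$

By Theorem 3.1, the exact range of positive $t$ is $t\le2(k-1)/(r+2)$, for every density with finite fourth moments. This includes the cases $|m-p|\le1$.

For $(p,m)=(25,10)$, the normal bound in [7] is $0.875$, while the simulations there show a gain at $\Sigma=I_p$ up to $t\approx11.29$. Uniform improvement in fact stops at $t=1$.

Since $u$ is concave in $l$, Theorem 3.2 also applies to Konno's estimator. Take an independent sample of size $n$ from a multivariate Student law with $\eta>4$ degrees of freedom, unknown mean and covariance $\Sigma$. Then $\kappa=(\eta-2)/(\eta-4)$ and $1-\omega=1/n$, so improvement holds whenever

$$0<t\le\frac{\eta-4}{\eta-2}\cdot\frac2{r+2}\Big\{k-1-\frac{2(p+2)}{n(\eta-4)}\Big\}.$$

### 4.2. The role of radial monotonicity

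Let $2\le p\le m$, let $e_p$ be the last coordinate vector, and put $y=1/(S^{-1})_{pp}$. Consider

$$G=y\,\psi(y)\,e_pe_p^\top,\qquad \psi(y)=\frac{t\,y^\alpha}{1+y^\alpha},\qquad 0<t<\frac{2(p-1)}{r+2}.$$

With $y_0=\Theta_{pp}\,y$, we have

$$\operatorname{tr}(\Theta G)=y_0\psi,\qquad \operatorname{tr}(\Theta G)^2=y_0^2\psi^2,\qquad \operatorname{tr}(\Theta G\Theta S)=y_0(y_0+y_1)\psi,$$

where $y_1\ge0$. Under normal noise, $y_0\sim\chi^2_r$ and $y_1\sim\chi^2_{p-1}$ are independent. Put $\mathcal Rg=rg+2\dot g$. The chi-square identity $E^0[y_0\,g(y)]=E^0[\mathcal Rg]$ gives a bounded Stein–Haff pair with

$$B=\mathcal R\psi,\qquad A-2CB=\mathcal R\{(r+2)\psi^2-2(p-1)\psi+4(1+\psi)\dot\psi\}.$$

Now $|\dot\psi|\le|\alpha|\psi$ and $|\ddot\psi|\le|\alpha\dot\psi|$. Hence, for small $|\alpha|$, we have $B>0$, the sign of $\dot B$ is that of $\alpha$, and $A<2C(B-|\dot B|)$.

For small $\alpha<0$, Corollary 2.2 gives improvement under every density (2) with finite fourth moments.

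For small $\alpha>0$, the normal conditions, namely (8) with $c=b$, still hold. Yet improvement fails for the Student density with $4<\eta\le4+2\alpha$. Indeed, at $\Sigma=\sigma I_p$,

$$\Delta(G)\ge2a_0^2\,E[y_0^2\psi(\sigma y_0)]-2a_0\,E[y_0\psi(\sigma y_0)].$$

As $\sigma\downarrow0$, $\psi(\sigma y_0)/\sigma^\alpha$ increases to $t\,y_0^\alpha$. Since $E[y_0^{1+\alpha}]<\infty=E[y_0^{2+\alpha}]$, we obtain $\Delta(G)>0$ for small $\sigma$.

### 4.3. A correction depending on $Z$

Let $1\le q<p\le m$ and $G=t\,Z^\top(ZS^{-1}Z^\top)^{-1}Z$ with $t>0$. Related estimators are studied in the normal model in [11].

Under normal noise, condition on $Z$, standardize, and rotate the row space of $Z\Sigma^{-1/2}$ onto the first $q$ coordinates. Then $S$ becomes a standard Wishart matrix $W$, and $G$ becomes $t\operatorname{diag}(W_{11\cdot2},0)$. The matrices $W_{11\cdot2}$ and $W_{11}-W_{11\cdot2}$ are independent Wishart matrices with $j=m-p+q$ and $p-q$ degrees of freedom. This gives the constant pair

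$$B=tqj,\qquad A=tqj\,\{2(m+q+1)+t(j+q+1)\}.$$

By Lemma 2.2, for every density with finite fourth moments, improvement holds exactly when $t\le2(p-q)/(m-p+2q+1)$.

## 5. The amount of improvement

The largest function allowed by Theorem 3.1 is $h=\tau l_k$, with equality in (10). We evaluate its relative risk reduction for normal noise at $\Sigma=I_p$, as $p,m\to\infty$ with $p/m\to\gamma\in(0,1)$.

The risk of $a_0S$ is $p(p+1)/C$. Since $\operatorname{tr}S$ is independent of $S/\operatorname{tr}S$, formula (6) gives, for $h$ homogeneous of degree one,

$$C^2\Delta=-2\{p(p+1)-2\}\,E^0[h]+p\,E^0[h^2].$$

By Silverstein [14], $l_p/m\to(1-\sqrt\gamma)^2$ in probability. The convergence also holds in $L^2$, because $l_p\le S_{11}\sim\chi^2_m$. Thus $h/p\to2g$ in $L^2$, where $g=(1-\sqrt\gamma)/(1+\sqrt\gamma)$, and the relative reduction tends to

$$4g(1-g)\,\frac{\gamma}{1+\gamma}.$$

For $\gamma=0.4$ this is $19.9\%$. For Konno's estimator with $t$ in the range (10), we have $h\le t\operatorname{tr}S/p^2$, so the relative reduction is $O(1/p)$.

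## 6. Conclusions and perspectives

Under the loss (3), the restriction (4) can be replaced by a condition on the behavior of the correction along rays. For the class $\mathcal H$, the improvement range is known exactly and does not depend on the density, which enters the estimator only through $a_0$.

Some questions remain. The function $H$ in Theorem 2.1 may not depend on $Z$, which limits its use for truncated estimators. Theorem 3.2 covers normal scale mixtures only, and for $\kappa>1$ we have proved it sharp only when $q=0$ and $p\ge m$.

## Appendix

Put $\nu=np/2$. We write $\|\cdot\|$ for the operator norm and $|\cdot|$ for the Frobenius norm.

### A.1. Generating functions

**Proof of Lemma 2.1.** (1) For $j=1,2$, let $T_j$ have the law of $T$ weighted by $t^j$, and let $b_j\sim\mathrm{Beta}(\nu,j)$, all independent. We have

$$F^*(s)=\tfrac12\int_s^\infty f(t)\,dt,\qquad F^{**}(s)=\tfrac14\int_s^\infty(t-s)f(t)\,dt,$$

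and $T$ has density proportional to $t^{\nu-1}f(t)$. It follows that $\pi_j$ is the density of $T_jb_j$.

For $0<x<1$, $\Pr(b_2\le x)-\Pr(b_1\le x)=\nu x^\nu(1-x)$, which is $x/(\nu+1)$ times the density of $b_2$. Also $T_2$ is stochastically larger than $T_1$. Therefore

$$\int_0^t(\pi_2-\pi_1)\le\Pr(T_2b_2\le t)-\Pr(T_2b_1\le t)=\frac{t\,\pi_2(t)}{\nu+1},$$

which is the stated bound.

For sharpness, take $f(t)\propto(1-t)_+^{\gamma-1}$ with $\gamma>0$. Then $\pi_j\propto t^{\nu-1}(1-t)_+^{\gamma+j-1}$. Differentiation shows that $(t\pi_2)'$ equals $(\nu+\gamma+1)\pi_2$ plus a multiple of $\pi_1$. Its integral is zero, so $(t\pi_2)'=(\nu+\gamma+1)(\pi_2-\pi_1)$. Thus $w\equiv1/(\nu+\gamma+1)$, and we let $\gamma\to0$.

(2) If $T=v\chi^2_{np}$, then $\pi_j$ is obtained by weighting the law of $v$ by $v^j$. Hence $\pi_2$ is stochastically larger than $\pi_1$.

(3) Here $\pi_j\propto t^{\nu-1}(1+t/\eta)^{-\nu-\eta/2+j}$. The argument used for sharpness gives $(t\pi_2)'=(2-\eta/2)(\pi_2-\pi_1)$.

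(4) Integrating (4) gives $cF^*\le F^{**}\le bF^*$, and so $K^{**}\ge cK^*$. Hence $\pi_1/\pi_2=K^{**}F^*/(K^*F^{**})\ge c/b$. $\square$

### A.2. Risk calculations

**Proof of Lemma 2.2.** Fix $(\theta,\Sigma)$, and put $g_1=\operatorname{tr}(\Theta G)$ and $g_2=\operatorname{tr}\{\Theta(2S+G)\Theta G\}$. For a function $g$ of the data, let $\bar g(t)$ be its mean given $T=t$. This mean does not depend on the generating function.

Apply (7) at $(\theta,\Sigma/(2s))$, for $s>0$. Under that normal law, $T$ (still defined with $\Sigma$) has density proportional to $t^{\nu-1}e^{-st}$. In terms of Laplace transforms, all absolutely convergent, we get

$$\mathcal L[t^{\nu-1}\bar g_1](s)=\frac{\mathcal L[t^{\nu-1}\bar B](s)}{2s},\qquad \mathcal L[t^{\nu-1}\bar g_2](s)=\frac{\mathcal L[t^{\nu-1}\bar A](s)}{4s^2}.$$

By uniqueness of the Laplace transform, for almost every $t$,

$$t^{\nu-1}\bar g_1(t)=\tfrac12\int_0^tx^{\nu-1}\bar B(x)\,dx,\qquad t^{\nu-1}\bar g_2(t)=\tfrac14\int_0^t(t-x)\,x^{\nu-1}\bar A(x)\,dx.$$

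Multiply by $f(t)$ and integrate. Fubini's theorem gives

$$E[\bar g_1(T)]=K^*E^*[B],\qquad E[\bar g_2(T)]=K^{**}E^{**}[A].$$

Since $g_2+\operatorname{tr}(\Theta S)^2=\operatorname{tr}\{\Theta(S+G)\}^2\ge0$, Tonelli's theorem shows that this last quantity is integrable. So the risk is finite, and $g_1$ and $g_2$ are integrable. Substitution in (6), with (5), ends the proof. $\square$

**Proof of Lemma 2.3.** Write $S=TS_1$. The matrix $S_1$ is independent of $T$ and has the same law under $E^*$ and $E^{**}$. Let $T'$ and $T''$ be the quantile transforms, for $\pi_1$ and $\pi_2$, of a single uniform variable independent of $S_1$. Then

$$H(T'S_1)-H(T''S_1)=\int_{I_f}\dot H(tS_1)\,\big[\mathbf 1\{T''\le t\}-\mathbf 1\{T'\le t\}\big]\,\frac{dt}t.$$

For each fixed $t$, the bracket has a constant sign and has mean $t\,w(t)\,\pi_2(t)$. By Tonelli's theorem, the positive and negative parts of the integrand have expected integrals $E^{**}[(w(T)\dot H)^\pm]$. The second of these is finite, so we may take expectations and subtract. $\square$

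**Proof of Theorem 2.1.** By the definition of $\rho$, $E^*[g]\ge\rho E^{**}[g]$ for every $g\ge0$. In particular $\rho(B-H)$ is $E^{**}$-integrable. By (9), $w(T)\dot H$ then has an $E^{**}$-integrable lower bound, so Lemma 2.3 applies. Using both parts of (9),

$$E^*[B]=E^*[H]+E^*[B-H]\ge E^{**}\big[H+w(T)\dot H+\rho(B-H)\big]\ge\frac{E^{**}[A]}{2C}.$$

Lemma 2.2 now gives $\Delta(G)\le0$. $\square$

### A.3. Gaussian inequalities

In this subsection $k\ge2$, $h\in\mathcal H$ and $\tau<\infty$. The definition of $\mathcal H$ gives

$$l'\le sl\ \text{ coordinatewise},\quad s\ge1\quad\Longrightarrow\quad h(l')\le s\,h(l). \tag{A.1}$$

Taking $s=1+\max_i|l_i'-l_i|/\min_il_i$ shows that $h$ is $\tau$-Lipschitz for the maximum norm. We extend it continuously by $0$ to matrices of rank less than $k$.

Let $U_0$ have $m$ independent $\mathcal N_p(0,\Sigma)$ rows. Put $S_0=U_0^\top U_0$ and $\Pi=S_0S_0^+$, and let $l_0$ be the smallest positive eigenvalue of $S_0$. Both lemmas below use integration by parts in the manner of Stein [15] and Haff [8].

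**Lemma A.1.** *Let $\phi$ be either of the following functions:*

* *(a) $h(U_0^\top VU_0)$, for a fixed positive definite $V$;*
* *(b) $y\,h(xS_0/y)$, where $y=\operatorname{tr}(\Theta S_0)$, for a fixed $x>0$.*

*Then*

$$E[\phi\operatorname{tr}(\Theta\Pi\Theta S_0)]<(N+2)\,E[\phi\operatorname{tr}(\Theta\Pi)], \tag{A.2}$$

$$E[\phi\,l_0\operatorname{tr}(\Theta\Pi)^2]\le(r+2)\,E[\phi\operatorname{tr}(\Theta\Pi)]. \tag{A.3}$$

**Proof.** *Reduction to full rank.* If $p>m$, write $U_0=U_1O^\top$, where the columns of $O$ form an orthonormal basis of the row space of $U_0$, chosen as a function of that space. The linear Blaschke–Petkantschin formula [13, Theorem 7.2.1] factors Lebesgue measure into $|\det U_1|^{p-m}dU_1$ and an invariant measure on the row space. We condition on the row space. The three traces in the statement, and $y$, are unchanged when $(U_0,\Theta,\Pi)$ is replaced by $(U_1,O^\top\Theta O,I_k)$. So are the positive eigenvalues entering $\phi$.

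In both regimes we may therefore assume that $\Pi=I_k$ and that $U_0$ is $m\times k$, with density proportional to

$$(\det S_0)^{(N-m)/2}\exp\{-\tfrac12\operatorname{tr}(\Theta S_0)\}.$$

*Integration by parts.* Let $J=\Theta$ or $J=l_0S_0^{-1}\Theta$, and let $\partial_J$ denote the derivative in the direction $U_0J$. Then

$$E[\phi\operatorname{tr}(\Theta S_0J)]=E\big[\phi\,\{\operatorname{div}(U_0J)+(N-m)\operatorname{tr}J\}+\partial_J\phi\big]. \tag{A.4}$$

To justify this, note first that $\phi$ and the determinant factor are locally Lipschitz, with gradients of polynomial growth. Next, at full rank,

$$d(U_0S_0^{-1})=(I_m-U_0S_0^{-1}U_0^\top)(dU_0)S_0^{-1}-U_0S_0^{-1}(dU_0)^\top U_0S_0^{-1}. \tag{A.5}$$

This has norm at most $2\|dU_0\|/l_0$, while $|dl_0|\le2\sqrt{l_0}\,\|dU_0\|$. Hence $l_0U_0S_0^{-1}$ has a bounded derivative. Its norm is $\sqrt{l_0}$, so it extends continuously by zero to rank-deficient matrices. Almost every coordinate line meets these matrices in finitely many points. The field is thus absolutely continuous on almost every such line, and (A.4) follows.

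*The divergence term.* For $J=\Theta$, the braces in (A.4) equal $N\operatorname{tr}\Theta$. For the second choice, (A.5) gives

$$\operatorname{div}(U_0S_0^{-1}\Theta)=(m-k-1)\operatorname{tr}(S_0^{-1}\Theta).$$

The derivative of $l_0$ in the direction $U_0S_0^{-1}\Theta$ is $2e^\top\Theta e$, where $e$ is a unit eigenvector for $l_0$. Since $e^\top\Theta e\le\operatorname{tr}J\le\operatorname{tr}\Theta$, the braces equal

$$(r-2)\operatorname{tr}J+2e^\top\Theta e\le r\operatorname{tr}J\le r\operatorname{tr}\Theta.$$

*The derivative of $\phi$.* For both choices, $\|J\|\le\|\Theta\|$ and $\operatorname{tr}(\Theta S_0J)\le\|\Theta\|\,y$. Replace $U_0$ by $U_0(I_k+\epsilon J)$, with $\epsilon>0$. Each ordered eigenvalue of $U_0^\top VU_0$ and of $S_0$ is then multiplied by at most some $s=1+2\epsilon\|\Theta\|+O(\epsilon^2)$, and the new value of $y$ satisfies $y_\epsilon\le sy$.

By (A.1), $\phi$ is multiplied by at most $s$. In case (b), this uses (A.1) with the factor $sy/y_\epsilon\ge1$. Therefore

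$$\partial_J\phi\le2\|\Theta\|\,\phi<2\phi\operatorname{tr}\Theta,$$

the last inequality being strict because $k\ge2$. Inserting these bounds in (A.4) gives (A.2) and (A.3). $\square$

**Lemma A.2.** *If $p\le m$, $V$ is positive semidefinite and $z\in\mathbb R^m$, then*

$$E\big[h(U_0^\top VU_0)\,z^\top U_0\Theta^2U_0^\top z\big]\ge|z|^2\operatorname{tr}\Theta\;E\big[h(U_0^\top VU_0)\big].$$

**Proof.** Both sides vanish if $\operatorname{rank}V<p$, so assume otherwise. After rotating the rows, we may take $V$ diagonal. Put

$$X=U_0\Theta^{1/2},\qquad W=X^\top VX,\qquad g(W)=h(\Sigma^{1/2}W\Sigma^{1/2}).$$

Let $X_1,\dots,X_m$ be the rows of $X$, written as columns. Changing the sign of a row shows that $E[g\,X_i^\top\Theta X_j]=0$ for $i\ne j$. Since $g$ is Lipschitz and $W$ has a density, Stein's identity gives

$$E[g\,X_j^\top\Theta X_j]=\operatorname{tr}\Theta\;E[g]+2V_{jj}\,E[X_j^\top\nabla g(W)\,\Theta X_j].$$

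It remains to show that the last expectation is non-negative.

Let $S=\Sigma^{1/2}W\Sigma^{1/2}$. The gradient $\nabla h(S)$ is positive semidefinite by monotonicity, and it commutes with $S$ by orthogonal invariance. Hence

$$W\,\nabla g(W)\,\Theta=\Theta^{1/2}S\,\nabla h(S)\,\Theta^{1/2}$$

is positive semidefinite. It follows that $e^\top\nabla g(W)\Theta e\ge0$ for every eigenvector $e$ of $W$.

Now $(X_j,W)$ has the same law as $(\Gamma X_j,\Gamma W\Gamma^\top)$, where $\Gamma$ is an independent Haar orthogonal matrix. Given $(X_j,W)$, let $e_1,\dots,e_p$ be orthonormal eigenvectors of $W$. Replace $\Gamma$ by $\Gamma\sum_a\pm e_ae_a^\top$. This changes neither the law of $\Gamma$ nor the matrix $\Gamma W\Gamma^\top$. Averaging over the signs turns the quadratic form into

$$\sum_a(e_a^\top X_j)^2\,(\Gamma e_a)^\top\nabla g(\Gamma W\Gamma^\top)\,\Theta\,(\Gamma e_a).$$

This is non-negative, because each $\Gamma e_a$ is an eigenvector of $\Gamma W\Gamma^\top$. $\square$

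### A.4. Proofs for Section 3

Let $y>0$ have a finite second moment, and let $\chi\ge0$ be such that $\chi(y)/y$ is non-increasing. Chebyshev's association inequality, applied under the law of $y$ weighted by $y$, gives

$$E[y\,\chi(y)]\le\frac{E[y^2]}{E[y]}\,E[\chi(y)]. \tag{A.6}$$

We write $\mathcal I=E[h\operatorname{tr}(\Theta\Pi)]$ and $\beta=2(N+2)+\tau(r+2)$. Condition (10) is equivalent to $\beta\le2C$.

**Proof of Theorem 3.1.** *Sufficiency.* Put

$$\Psi(S)=2\operatorname{tr}(\Theta\Pi\Theta S)+\tau\,l_k\operatorname{tr}(\Theta\Pi)^2.$$

Since $h\le\tau l_k$, formula (6) gives $\Delta\le a_0^2E[h\Psi]-2a_0\mathcal I$.

The matrix $U\Theta^{1/2}$ is spherically distributed. Hence $y=\operatorname{tr}(\Theta S)$ is independent of $\tilde S=S/y$, and the law of $\tilde S$ does not depend on $f$. Let $\chi(x)=E[h(x\tilde S)\operatorname{tr}(\Theta\Pi)]$. By subhomogeneity, $\chi(x)/x$ is non-increasing.

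Under normal noise $y\sim\chi^2_{mp}$, so case (b) of Lemma A.1 gives

$$(mp+2)\,E[h(x\tilde S)\Psi(\tilde S)]<\beta\,\chi(x)\qquad\text{for every }x>0.$$

Under $f$, the homogeneity rule gives $E[y^2]/E[y]=(mp+2)K^{**}/K^*$. By (A.6),

$$E[h\Psi]<\frac{\beta}{mp+2}\,E[y\chi(y)]\le\beta\,\frac{K^{**}}{K^*}\,\mathcal I.$$

Therefore $\Delta<a_0\mathcal I\,(\beta-2C)/C\le0$.

*Necessity.* Take $\Sigma_\epsilon=\operatorname{diag}(I_{k-1},\epsilon I_{p-k+1})$ and write $U=X\Sigma_\epsilon^{1/2}$, where the law of $X$ does not depend on $\epsilon$. A rotation of the rows, depending only on the first $k-1$ columns of $X$, brings $U$ to the form

$$\begin{pmatrix}X_{11}&\sqrt\epsilon\,X_{12}\\0&\sqrt\epsilon\,X_{22}\end{pmatrix}.$$

Almost surely, $X_{11}$ is invertible of order $k-1$, and $X_{22}$ is a non-zero row or column with $r$ entries.

As $\epsilon\to0$, the eigenvalues $l_1,\dots,l_{k-1}$ tend to those of $X_{11}^\top X_{11}$. By the Cauchy–Binet formula,

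$$l_1\cdots l_k=\epsilon\,(\det X_{11})^2|X_{22}|^2+O(\epsilon^2),$$

so $l_k/\epsilon\to|X_{22}|^2$. The row space of $U$ is spanned by the rows of $(X_{11},\sqrt\epsilon X_{12})$ and $(0,X_{22})$. Hence

$$\Pi\to\operatorname{diag}\big(I_{k-1},\,X_{22}^\top X_{22}/|X_{22}|^2\big).$$

Fix any decreasingly ordered $l'\in(0,\infty)^k$. For small $\epsilon$ we have $l'\le sl$ with $s=l_k'/l_k\ge1$, and (A.1) gives $h(l)/l_k\ge h(l')/l_k'$. Thus $h(l)/l_k\to\tau$.

If $\tau=\infty$, the loss tends to infinity almost surely, and so does the risk by Fatou's lemma. If $\tau<\infty$, then

$$h\,\Theta^{1/2}\Pi\,\Theta^{1/2}\to\tau\operatorname{diag}(0,X_{22}^\top X_{22}),$$

while $\Theta^{1/2}S\,\Theta^{1/2}=X^\top X$ does not depend on $\epsilon$. Under normal noise, $X_{12}$ and $X_{22}$ are independent standard normal matrices, so

$$E^0|X_{22}|^2=r,\qquad E^0|X_{22}|^4=r(r+2),$$

$$E^0\operatorname{tr}\{X_{22}^\top X_{22}(X_{12}^\top X_{12}+X_{22}^\top X_{22})\}=r(k-1)+r(r+2)=r(N+2).$$

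Apply Fatou's lemma to the loss, and then the homogeneity rule. Writing $R$ for the risk, we obtain for any $a>0$

$$\liminf_{\epsilon\to0}\big\{R(\Sigma_\epsilon,a(S+h\Pi))-R(\Sigma_\epsilon,aS)\big\}\ge a\,r\,\tau\,(aK^{**}\beta-2K^*). \tag{A.7}$$

For $a=a_0$, the right-hand side is positive when $\beta>2C$. $\square$

**Proof of (12) and Theorem 3.2.** Let $z_i^\top$ be the rows of $Q_2$, so that $\sum_iz_iz_i^\top=I_m$ and $|z_i|^2=P_{ii}$. Given $v=(v_1,\dots,v_n)$, the matrix $U$ is centered normal with covariance $V\otimes\Sigma$, where $V=\sum_iv_iz_iz_i^\top$. We may therefore represent $S$ as

$$S=U_0^\top VU_0=\sum_iv_i\,\xi_i\xi_i^\top,\qquad \xi_i=U_0^\top z_i,$$

with $U_0$ as in Appendix A.3 and independent of $v$. In this representation $S$ is linear in $v$, we have $\sum_i\xi_i\xi_i^\top=S_0$, and $\Pi$ does not depend on $v$.

*The best multiple.* Normal moments give

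$$E\operatorname{tr}(\Theta S)=mp,\qquad E\operatorname{tr}(\Theta S)^2=p(p+1)\,E[\operatorname{tr}V^2]+p\,E[(\operatorname{tr}V)^2].$$

Also $E[\operatorname{tr}V^2]=m+(\kappa-1)m\omega$ and $E[(\operatorname{tr}V)^2]=m^2+(\kappa-1)m\omega$. This proves (12).

*Removing one scale factor.* A symmetric concave function of the eigenvalues is a concave function of the matrix (Davis [3]). We apply this on the $k$-dimensional range of $\Pi$, and conclude that $h=h(S)$ is concave and non-decreasing in each $v_i$.

Let $h_i=h(S-v_i\xi_i\xi_i^\top)\ge0$, and let $E_i$ denote integration over $v_i$ alone. Then $(h-h_i)/v_i$ is non-increasing in $v_i$, and (A.6) gives

$$E_i[v_ih]\le\kappa\,E_i[h]-(\kappa-1)\,h_i. \tag{A.8}$$

*The linear term.* Put $\zeta_i=\xi_i^\top\Theta\Pi\Theta\xi_i\ge0$, which does not depend on $v$. We claim that

$$\sum_iE[h_i\zeta_i]\ge(m-k)\,\mathcal I. \tag{A.9}$$

This is trivial if $k=m$. If $k=p<m$, let $d_i=v_i\xi_i^\top S^{-1}\xi_i\in[0,1]$, so that $\sum_id_i=p$. Since $S-v_i\xi_i\xi_i^\top\succeq(1-d_i)S$, we have $h_i\ge(1-d_i)h$. Apply Lemma A.2, conditionally on $v$, to the matrix $V-v_iz_iz_i^\top$ and the vector $z_i$. As $P_{ii}\le1$, this gives

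$$\sum_iE[h_i\zeta_i]\ge\operatorname{tr}\Theta\;E\Big[h\sum_iP_{ii}(1-d_i)\Big]\ge(m-p)\,\mathcal I,$$

which is (A.9).

Now $\operatorname{tr}(\Theta\Pi\Theta S)=\sum_iv_i\zeta_i$. Use (A.8), then (A.9), and then (A.2) conditionally on $v$:

$$
\begin{aligned}
E[h\operatorname{tr}(\Theta\Pi\Theta S)]&\le\kappa\,E[h\operatorname{tr}(\Theta\Pi\Theta S_0)]-(\kappa-1)(m-k)\,\mathcal I\\
&<\{N+2+(\kappa-1)(p+2)\}\,\mathcal I.
\end{aligned}
$$

The last step uses $N-m+k=p$.

*The quadratic term.* Let $e$ be a unit eigenvector of $S_0$ for $l_0$. It lies in the range of $S$, so

$$h\le\tau\,e^\top Se=\tau\sum_iv_i(e^\top\xi_i)^2,\qquad\text{where }\sum_i(e^\top\xi_i)^2=l_0.$$

By (A.8), with its last term dropped, and by (A.3),

$$E[h^2\operatorname{tr}(\Theta\Pi)^2]\le\kappa\tau\,E[h\,l_0\operatorname{tr}(\Theta\Pi)^2]\le\kappa\tau(r+2)\,\mathcal I.$$

Combining the two bounds with (12), the risk difference is strictly less than

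$$a_1^2\,\mathcal I\,\big[\kappa\tau(r+2)-2\{k-1-(\kappa-1)(p+2)(1-\omega)\}\big].$$

This is non-positive under (13).

*Sharpness.* Let $q=0$ and $p\ge m$, so that we may take $V=\operatorname{diag}(v)$. The case $\kappa=1$ is covered by Theorem 3.1.

For $\kappa>1$, let the $v_i$ have mean one and take the two values $\delta$ and $(\kappa-\delta)/(1-\delta)$, where $0<\delta<1$. Their second moment is then $\kappa$. In the representation above, the conditional risk difference given $v$ extends continuously to $[0,\infty)^m$, by dominated convergence. It vanishes when some $v_i=0$, because then $h=0$.

Hence, as $\delta\to0$, the risk difference tends to $\kappa^{-m}$ times the normal risk difference between $a(S+h\Pi)$ and $aS$, with $a=\kappa a_1$. By (A.7), the latter is positive at some $\Sigma$ if $\kappa\beta>2/a_1$. Since $1/a_1=m-1+\kappa(p+2)$, this inequality reads $\kappa\tau(r+2)>2(m-1)$, which is the negation of (13). $\square$

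## References

[1] J. Berger, Minimax estimation of location vectors for a wide class of densities, Ann. Statist. 3 (1975) 1318–1328.

[2] D. Chételat, M.T. Wells, Improved second order estimation in the singular multivariate normal model, J. Multivariate Anal. 147 (2016) 1–19.

[3] C. Davis, All convex invariant functions of hermitian matrices, Arch. Math. 8 (1957) 276–278.

[4] K.-T. Fang, R. Li, Estimation of scatter matrix based on i.i.d. sample from elliptical distributions, Acta Math. Appl. Sinica 11 (1995) 405–412.

[5] K.-T. Fang, Y.-T. Zhang, Generalized Multivariate Analysis, Science Press and Springer, Beijing, 1990.

[6] D. Fourdrinier, A.M. Haddouche, F. Mezoued, Covariance matrix estimation under data-based loss, arXiv:2012.11920, 2020.

[7] A.M. Haddouche, D. Fourdrinier, F. Mezoued, Scale matrix estimation of an elliptically symmetric distribution in high and low dimensions, J. Multivariate Anal. 181 (2021) 104680.

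[8] L.R. Haff, Empirical Bayes estimation of the multivariate normal covariance matrix, Ann. Statist. 8 (1980) 586–597.

[9] Y. Konno, Shrinkage estimators for large covariance matrices in multivariate real and complex normal distributions under an invariant quadratic loss, J. Multivariate Anal. 100 (2009) 2237–2253.

[10] T. Kubokawa, M.S. Srivastava, Robust improvement in estimation of a covariance matrix in an elliptically contoured distribution, Ann. Statist. 27 (1999) 600–609.

[11] T. Kubokawa, M.S. Srivastava, Estimating the covariance matrix: a new approach, J. Multivariate Anal. 86 (2003) 28–47.

[12] R. Li, K.-T. Fang, Estimation of scale matrix of elliptically contoured matrix distributions, Statist. Probab. Lett. 24 (1995) 289–297.

[13] R. Schneider, W. Weil, Stochastic and Integral Geometry, Springer, Berlin, 2008.

[14] J.W. Silverstein, The smallest eigenvalue of a large dimensional Wishart matrix, Ann. Probab. 13 (1985) 1364–1368.

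[15] C. Stein, Lectures on the theory of estimation of many parameters, J. Sov. Math. 34 (1986) 1373–1403.
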